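\documentclass[11pt]{article}

\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\def\mT{^{\sf -T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\MA}{{\mathbb A}}
\newcommand{\cc}{{\bf c}}
\newcommand{\ee}{{\bf e}}
\newcommand{\xx}{{\bf x}}
\newcommand{\zz}{{\bf z}}
\newcommand{\FF}{{\cal F}}
\newcommand{\TT}{{\cal T}}
\newcommand{\qed}{\qquad\mbox{$\square$}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Stiffness-Independent Convergence of Implicit Peer Triplets
for Semilinear Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit $s$-stage Peer triplets are designed to approximate the state of an ODE
constrained optimal control problem with order $s$, although their discrete adjoint has
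only order $s-1$. We study what remains of these orders for semilinear problems of
arbitrary stiffness and dimension, assuming $s\ge3$, constant stepsizes and solutions
that are smooth in time. Two classes are treated: parabolic problems with a uniformly
well-posed linearization, for $A(\alpha)$-stable triplets, and convex dissipative
problems, for A-stable triplets that damp all nonzero imaginary eigenvalues. In the first
class the nonlinearity may be unbounded of fractional order $\beta\in[0,1)$, as in Neumann
boundary control; in the second, $\beta=0$. If the boundary methods or the data satisfy a
compatibility condition, the discrete boundary value problem has a locally unique solution
with errors $O(h^{s-\beta})$ in the state and $O(h^{s-1})$ in the adjoint, uniformly in the
stiffness. Neither positive weights nor a short time horizon are needed. Without
compatibility, the orders for $\beta>0$ are $s-2\beta$ and $s-1-\beta$. In the parabolic
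class these exponents are sharp unless certain leading error coefficients of the triplet
vanish. In particular, the triplet based on BDF4 has the exact mesh-uniform order $3.5$ in
the maximum norm for a heat equation with Neumann control.
\end{abstract}

\section{Introduction}
Discretization in space turns an optimal control problem for a time-dependent partial
differential equation into a large and stiff ODE constrained problem. In this situation,
an error bound for the time integrator is informative only if its constant and its
stepsize restriction do not deteriorate under refinement of the spatial mesh. For
Runge-Kutta methods, such bounds often hold only with a reduced, fractional order
\cite{LubichOstermann1995,OstermannRoche1992}. Peer two-step methods have high stage order,
and Lang and Schmitt \cite{LS2020,LS2022} adapted them to optimal control by combining a
standard method with special starting and end methods to a {\em triplet}. We consider these
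triplets for the semilinear problem
\begin{align}
\mbox{minimize }\ &{\cal C}\big(y(T)\big)\label{OC1}\\
\mbox{subject to }\ &y'(t)=Jy(t)+f\big(t,y(t),u(t)\big),\quad u(t)\in U_{ad},\quad y(0)=y_0,
\label{OC2}
\end{align}
where $y(t)\in\R^m$ and both $m$ and the norm of the matrix $J$ may be arbitrarily large.
\par
The main theorem of \cite{LS2022}, Theorem~3.1, states that a superconvergent $s$-stage
triplet converges with order $s$ for the state $y$ and order $s-1$ for the adjoint $p$.
It presupposes a discrete solution, and its constants depend on derivatives of the whole
right-hand side, hence on $J$. The subsequent papers \cite{LS2024,LS2025,LS2025b} include the
control and variable stepsizes, with convergence of order $s-1$. Closest to our subject is
the recent work \cite{LS2026}, where stiff norm estimates on variable grids are derived and
applied to the boundary value problem of optimal control. Its setting is a diagonalizable
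matrix $J$ with eigenvalues in a sector, a nonlinearity with moderate Lipschitz constant, and
methods with positive weights that pass an algebraic norm criterion. The adjoint Peer methods
considered there have order $q<s$.
\par
This leaves open whether the additional order of the state survives stiffness. It also
leaves aside the A-stable triplets of \cite{LS2022}, which have negative weights, as well as
eigenvalues on the imaginary axis and boundary control, where the Lipschitz constant of the
nonlinearity grows with $m$. The last case is a main motivation for Peer triplets. Yet in the
experiments of \cite{LS2022b}, two triplets with $s=4$ showed only order two for a boundary
control.
\par
We address these questions for constant stepsizes, $s\ge3$ and solutions that are smooth in
time. Our classes of problems are a parabolic class (P), where the nonlinearity may be
unbounded of order $\beta<1$ and the linearized problem has to be well-posed, and a convex
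dissipative class (D) with $\beta=0$. For triplets that are stable in the corresponding sector,
Theorem~\ref{TMain} gives existence, local uniqueness and the following bounds, with constants
independent of $m$ and $J$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 &state&adjoint\\\hline
(P) or (D), with the compatibility condition (C)&$h^{s-\beta}$&$h^{s-1}$\\\hline
(P), $\beta>0$, without (C)&$h^{s-2\beta}$&$h^{s-1-\beta}$\\
(P), $\beta=0$, without (C)&$h^{s}|\log h|$&$h^{s-1}$\\
(D), without (C)&$h^{s-1+\nu}$&$h^{s-1}$\\\hline
\end{tabular}
\end{center}
Here $1/\nu$ is the dissipation order of the standard method. Condition (C) holds for all
problems if the boundary methods have diagonal weight matrices, and for all triplets if
$\nabla_yf$ is constant or the problem is nonstiff. So for $\beta=0$ the first line is the
order pair $(s,s-1)$ of \cite{LS2022}, now uniform in the stiffness. For $\beta>0$ an order
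reduction does occur. The exponents in the first two lines are sharp in (P) unless certain
leading error coefficients vanish, and the order $s-\frac12$ is attained for the heat equation.
\par
Several of our tools are classical. These are contour integrals for sectorial operators
\cite{Thomee2006}, the matrix version of von Neumann's inequality \cite{Nevanlinna1985},
stiff correctors for the leading local error \cite{BHV1986,Hundsdorfer1994}, and the passage
from linearized stability to existence \cite{Keller1975}. The idea of combining forward and
adjoint order conditions into one equation is taken from \cite{LS2020,LS2022,LS2024}.
\par
Section~2 introduces the discrete boundary value problem and the two classes. The error
analysis is carried out in Section~3, and Section~4 contains the lower bounds. We close with a
summary in Section~5.

\section{The Boundary Value Problem}
\subsection{The Discrete Equations}
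As in \cite{Hager2000,LS2022}, we assume that the control can be eliminated through a
locally unique minimizer $u=u(t,y,p)$ of $p\T f(t,y,u)$ over $U_{ad}$. With
\[
g(t,y,p):=f\big(t,y,u(t,y,p)\big),\qquad
\Lambda(t,y,p):=\nabla_yf\big(t,y,u(t,y,p)\big)\T,
\]
$\phi(t,y,p):=\Lambda(t,y,p)p$ and $\psi:=(\nabla_y{\cal C})\T$, the optimality system of
\eqref{OC1}--\eqref{OC2} becomes
\begin{align}\label{BVP}
\begin{array}{rll}
y'=&\!\!Jy+g(t,y,p),& y(0)=y_0,\\[1mm]
-p'=&\!\!J\T p+\phi(t,y,p),\quad& p(T)=\psi\big(y(T)\big).
\end{array}
\end{align}
\par
Let $h=T/(N+1)\le1$ with $N\ge3$, $t_n=nh$ and $t_{ni}=t_n+c_ih$, where
$\cc=(c_1,\ldots,c_s)\T$ and $s\ge3$. A triplet consists of a starting method $(A_0,K_0)$, a
standard method $(A_n,B_n,K_n)=(A,B,K)$ for $0<n<N$, an end method $(A_N,B_N,K_N)$, and vectors
$a,b,v,w\in\R^s$. The matrix $K$ is diagonal, whereas $K_n=(\kappa^{(n)}_{ij})$ may be full for
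$n=0,N$. We put $B_0=B_{N+1}=0$ and omit Kronecker factors $\otimes I_m$. On grid vectors
$Y=(Y_n)_{n=0}^N$, $Y_n=(Y_{ni})_{i=1}^s$, define
\[
(\MA Y)_n:=(A_n-hK_n\otimes J)Y_n-B_nY_{n-1},\quad 0\le n\le N.
\]
With the controls $U_{ni}=u(t_{ni},Y_{ni},P_{ni})$, the scheme of \cite[Section~2]{LS2022} is
\begin{align}\label{Scheme}
\begin{array}{rl}
\MA Y=&\!\!hG(Y,P)+e_0\otimes(a\otimes y_0+hb\otimes Jy_0),\\[1mm]
\MA\T P=&\!\!h\Phi(Y,P)+e_N\otimes w\otimes\psi(w\T Y_N),
\end{array}
\end{align}
where $e_0,e_N\in\R^{N+1}$ select the first and the last step, and
\begin{align*}
G_n(Y,P)&=K_n\big(g(t_{ni},Y_{ni},P_{ni})\big)_{i=1}^s+\delta_{n0}\,b\otimes g(0,y_0,v\T P_0),\\
\Phi_n(Y,P)&=\big(\Lambda(t_{ni},Y_{ni},P_{ni})(K_n\T P_n)_i\big)_{i=1}^s.
\end{align*}
The splitting into $J$ and $f$ serves the analysis only. Another way of evaluating the control in
$\Phi_0,\Phi_N$ is covered by Remark~\ref{RVariant}. As in \cite{LS2022}, we regard
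\eqref{Scheme} as a discretization of \eqref{BVP}. If there are negative weights, its solution
need not minimize a discrete objective function.

\subsection{Two Classes of Stiff Problems}
States are measured in a {\em strong} norm $|\cdot|$ and in a {\em weak} norm
$|\cdot|_-\le|\cdot|$ on $\C^m$. Adjoint vectors have their own pair of such norms, denoted by the
same symbols. For stage vectors we take the maximum over the stages, and $\|\cdot\|$ is the maximum
of the strong norms over the grid. The arguments of $g,\Lambda,\psi$ and the values of $\psi$ are
measured in strong norms, and the values of $g$ in the weak norm. The matrix $\Lambda$ is measured
as a map from the strong to the weak adjoint norm.
\par
Let $(y,p)$ solve \eqref{BVP} on an interval containing $[0,T]$ and all $t_{ni}$. On this
interval we assume the following, with a constant $L\ge1$.
\begin{itemize}
\item[(H1)] $y,p\in C^{s+1}$ and $|y^{(k)}(t)|,\,|p^{(k)}(t)|\le L$ for $0\le k\le s+1$.
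\item[(H2)] Within distance $1/L$ of the solution, $\Lambda$ and the first derivatives of
$g,\Lambda,\psi$ with respect to $(y,p)$ are bounded by $L$ and $L$-Lipschitz in $(y,p)$.
\item[(H3)] Along the solution, these derivatives of $g$ and $\Lambda$ are $L$-Lipschitz in $t$,
and $\Lambda(t):=\Lambda(t,y(t),p(t))$ has $s$ continuous derivatives bounded by $L$.
\end{itemize}
No bound on $Jy$ or on $g$ itself is required, so time-dependent boundary data are admitted. With
derivatives taken along the solution, the linearization of \eqref{BVP} is
\begin{align}\label{Lin}
\begin{array}{rll}
\xi'=&\!\!J\xi+g_y\xi+g_p\pi+r_1,&\xi(0)=0,\\[1mm]
-\pi'=&\!\!J\T\pi+\phi_y\xi+\phi_p\pi+r_2,\quad&\pi(T)=\psi'\xi(T)+r_3.
\end{array}
\end{align}
We call the problem {\em convex} if $g_y=\phi_p\T$ and if $-g_p,\phi_y,\psi'$ are symmetric and
positive semidefinite. This holds if $\cal C$ and the minimized Hamiltonian are convex in $y$,
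since the latter is always concave in $p$. Let
$S_\theta:=\{z\in\C:|\arg(-z)|\le\theta\}\cup\{0\}$.
\par\medskip\noindent
{\bf Class (P).} Here $0<\theta<\frac\pi2$, $0\le\beta<1$, and (H1)--(H3) hold. For all
$\lambda\ne0$ outside the interior of $S_\theta$,
\begin{align}\label{Res}
|(\lambda-J)^{-1}q|\le\frac L{|\lambda|}\min\big\{|q|,\,(1+|\lambda|)^\beta|q|_-\big\},\quad q\in\C^m,
\end{align}
and the same holds for $J\T$ in the adjoint norms. Moreover, all solutions of \eqref{Lin} with
continuous $r_1,r_2$ satisfy
\begin{align}\label{Reg}
\max_{[0,T]}\big(|\xi|+|\pi|\big)\le L\Big(\max_{[0,T]}\big(|r_1|_-+|r_2|_-\big)+|r_3|\Big).
\end{align}
{\bf Class (D).} Here $\theta=\frac\pi2$, $\beta=0$, all norms are Euclidean, and (H1)--(H3) hold.
The matrix $J+J\T$ is negative semidefinite and the problem is convex.
\par\medskip
Other inner products, like the energy product of a wave equation, are reduced to the Euclidean one
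by a change of variables. In neither class does $J$ have to be diagonalizable. From now on, the
positive constants $C,c$ and those in $O(\cdot)$ depend only on the triplet and on
$\theta,\beta,L,T$.

\section{Error Analysis}
\subsection{Order Conditions}
We express the order conditions through $\ee(x):=(e^{c_ix})_{i=1}^s$ and the residuals
\begin{align*}
\rho_0(x)&=(A_0-xK_0)\ee(x)-a-xb,&
\rho_n(x)&=(A_n-xK_n-e^{-x}B_n)\ee(x),\ n>0,\\
\sigma_N(x)&=(A_N+xK_N)\T\ee(x)-e^xw,&
\sigma_n(x)&=(A_n+xK_n-e^{x}B_{n+1})\T\ee(x),\ n<N.
\end{align*}
Without an index, $\rho$ and $\sigma$ are formed with $(A,B,K)$. For $x\to0$ and all $n$ we require
\begin{align}
&\rho_n(x)=O(x^s),\qquad \eins\T\rho(x)=O(x^{s+1}),\qquad \sigma_n(x)=O(x^{s-1}),\label{OB1}\\
&w\T\ee(x)=e^x+O(x^s),\qquad v\T\ee(x)=1+O(x^s),\label{OB2}\\
&\sum_{j=1}^s\kappa_{ji}^{(n)}(c_j-c_i)^k=0,\quad 1\le i\le s,\ 1\le k\le s-3.\label{OB3}
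\end{align}
Conditions \eqref{OB1}--\eqref{OB2} come from \cite[Table~1]{LS2022}, with $v$ chosen as in the
appendix of that paper. The one-leg condition \eqref{OB3} is void for $s=3$ and is the one of
\cite{LS2022} for $s=4$. For $s\ge5$ it is the extension needed for adjoint local order $s-1$,
cf.\ \cite[Lemma~4.1]{LS2024}. The leading adjoint error coefficients are defined by
\begin{align*}
&\sigma_n(x)=\eta_nx^{s-1}+O(x^s),\qquad \sigma(x)=\eta x^{s-1}+\eta'x^s+O(x^{s+1}),\\
&\ell_n:=\frac1{(s-2)!}\Big(\sum_{j=1}^s\kappa_{ji}^{(n)}(c_j-c_i)^{s-2}\Big)_{i=1}^s,\quad n=0,N.
\end{align*}
Thus $\eta_n=\eta$ for $1\le n\le N-2$, and $\ell_n=0$ if $K_n$ is diagonal. At $x=0$ the order
conditions give
\begin{align}\label{Pre}
A_n\eins=B_n\eins\ (n>0),\quad \eins\T A_n=\eins\T B_{n+1}\ (n<N),\quad
\eins\T A_N=w\T,\quad w\T\eins=1.
\end{align}
\par
Let $R(z):=(A-zK)^{-1}B$. We call the triplet {\em $\theta$-stable} if
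\begin{itemize}
\item all matrices $K_n$ and $A_n-zK_n$, $z\in S_\theta$, are nonsingular,
\item $R(z)$ has spectral radius less than one for $0\ne z\in S_\theta$, and
\item the eigenvalue $1$ of $R(0)$ is simple and all others have modulus less than one.
\end{itemize}
An $A(\alpha)$-stable triplet which obeys the eigenvalue conditions of \cite{LS2022} on $A^{-1}B$,
$K_0^{-1}A_0$ and $K_N^{-1}A_N$ is $\theta$-stable for every $\theta<\alpha$. For
$\theta=\frac\pi2$ we ask for A-stability with strict damping on the imaginary axis outside the
origin. The A-stability of the triplets in \cite{LS2022} was checked numerically there, and we do
not verify this hypothesis for them.
\par
The following lemma collects the cancellations behind the additional order of the state.
\begin{lemma}\label{LAlg}
Let a $\theta$-stable triplet satisfy \eqref{OB1}--\eqref{OB2}. Then
$\eins\T A\eins=\eins\T K\eins=1$, and there is a vector $d\in\R^s$ with
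\begin{align}\label{Alg1}
(A-B)\T d=-\eta,\qquad \eins\T Kd=0,\qquad \eins\T B\T d=\eins\T\eta'=\cc\T\eta.
\end{align}
The end method satisfies
\begin{align}\label{Alg2}
\eins\T(\eta_{N-1}+\eta_N)=-\cc\T\eta,\qquad \eins\T\ell_N=0.
\end{align}
\end{lemma}
{\bf Proof:}
By \eqref{Pre}, $1=\eins\T A_N\eins=\eins\T B_N\eins=\eins\T A\eins$. The linear term of $\rho$
gives $B\eins=K\eins-(A-B)\cc$, and therefore $\eins\T K\eins=1$.
\par
Write $O_k$ for a power series in $(x,z)$ without terms of total degree below $k$, and let
$Q(x,z):=e^{-z}\ee(x)\T B\ee(z)$. Since $K$ is diagonal,
\begin{align}\label{Id1}
\ee(x)\T\rho(z)-\sigma(x)\T\ee(z)=(e^{x+z}-1)Q(x,z)-(x+z)\eins\T K\ee(x+z).
\end{align}
The first term on the left is $O_{s+1}$ by \eqref{OB1}. For $z=-x$ the right-hand side vanishes,
which shows $\eins\T\eta=0$ and $\eins\T\eta'=\cc\T\eta$. The kernels of $A-B$ and $(A-B)\T$ are
both spanned by $\eins$. Hence $(A-B)\T d=-\eta$ is solvable, and adding a multiple of $\eins$ to
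$d$ achieves $\eins\T Kd=0$. Then $d\T B\eins=d\T K\eins-d\T(A-B)\cc=\cc\T\eta$, and \eqref{Alg1}
is proved.
\par
We now know that the left-hand side of \eqref{Id1} is $-(\cc\T\eta)x^{s-1}(x+z)+O_{s+1}$. Division
by $e^{x+z}-1$ yields
\[
Q(x,z)=H(x+z)-(\cc\T\eta)x^{s-1}+O_s
\]
with a power series $H$ in one variable and $H(0)=1$. For the end method let
$X(x,z):=\ee(x)\T K_N\ee(z)$. The counterpart of \eqref{Id1} is
\[
\ee(x)\T\rho_N(z)-\sigma_N(x)\T\ee(z)=e^xw\T\ee(z)-e^{-z}\ee(x)\T B_N\ee(z)-(x+z)X(x,z).
\]
Its left-hand side is $-(\eins\T\eta_N)x^{s-1}+O_s$. From
$\sigma_{N-1}(x)-\sigma(x)=e^x(B-B_N)\T\ee(x)$ and $\eins\T\eta=0$ we get
$e^{-z}\ee(x)\T B_N\ee(z)=Q-(\eins\T\eta_{N-1})x^{s-1}+O_s$. Altogether,
\[
(x+z)X(x,z)=e^{x+z}-H(x+z)+\big(\cc\T\eta+\eins\T(\eta_{N-1}+\eta_N)\big)x^{s-1}+O_s.
\]
Setting $z=-x$ proves the first identity in \eqref{Alg2}. Division by $x+z$ then shows that $X$ is a
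function of $x+z$ up to $O_{s-1}$. So $X(x,-x)=\sum_{i,j}\kappa^{(N)}_{ji}e^{(c_j-c_i)x}$ is
constant up to $O(x^{s-1})$. Its coefficient of $x^{s-2}$, which is $\eins\T\ell_N$, vanishes
because $s\ge3$.\qed

\subsection{Bounds for the Discrete Solution Operator}
For the rest of this section, the problem belongs to (P) or (D), and the triplet is
$\theta$-stable and satisfies \eqref{OB1}--\eqref{OB3}. With $W_n(z):=(A_n-zK_n)^{-1}$, the nonzero
blocks of $\MA^{-1}$ are $\Gamma_{nk}:=\Gamma_{nk}(hJ)$, $k\le n$, where
\[
\Gamma_{nn}(z)=W_n(z),\qquad \Gamma_{nk}(z)=W_n(z)B_nR(z)^{n-k-1}W_k(z),\quad k<n.
\]
Let $\lambda(z)$ be the eigenvalue of $R(z)$ that is holomorphic near zero with $\lambda(0)=1$. In
class (D), the real analytic function $\tau\mapsto|\lambda(i\tau)|$ has a strict maximum at
$\tau=0$. Hence $1-|\lambda(i\tau)|\sim c\tau^{1/\nu}$ with an even integer $1/\nu$, the
dissipation order. In class (P) we put $\nu:=1$.
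\begin{lemma}\label{LGreen}
Let $0\le k\le n\le N$, $j=n-k$, $V\in\R^{sm}$, $q\in\R^m$, and $\xx\in\R^s$ with $\eins\T\xx=0$.
Abbreviate $|V|_j:=\min\{|V|,\,t_{j+1}^{-\beta}|V|_-\}$. With constants that may also depend on
$\xx$, the following holds.
\begin{itemize}
\item[(i)] $|\Gamma_{nk}V|\le C|V|_j$.
\item[(ii)] $|\Gamma_{nk}(\xx\otimes q)|\le C(j+1)^{-\nu}|q|_j$ and
$|\xx\T\Gamma_{nk}V|\le C(j+1)^{-\nu}|V|_j$.
\item[(iii)] In class (P), $|e^{tJ}q|\le C\min\{|q|,t^{-\beta}|q|_-\}$ for $0<t\le T$. If $j\ge2$
and $|t-t_j|\le h$, then
$|(\Gamma_{nk}-\eins\eins\T\otimes e^{tJ})V|\le C(j+1)^{-1}|V|_j$.
\item[(iv)] If $|q_n|\le1$ and $|q_n-q_{n-1}|\le h$ for all $n$, then
$\|\MA^{-1}(\xx\otimes q_n)_{n=0}^N\|\le C$. If the two assumptions hold in the weak norm only, the
bound is $Ch^{-\beta}$.
\end{itemize}
The same estimates hold for $\Gamma_{nk}\T$, $J\T$ and $\MA\mT$ in the adjoint norms.
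\end{lemma}
{\bf Proof:}
We start with scalar arguments. On a small disc $|z|\le\varrho_0$, all $W_n$ are holomorphic and
$R(z)^j=\lambda(z)^j\Pi(z)+O(\gamma^j)$ with some $\gamma\in(0,1)$ and the spectral projector
$\Pi(z)=\eins\eins\T A+O(z)$. Moreover, $\lambda'(0)=\eins\T AR'(0)\eins=\eins\T K\eins=1$. We choose
$\varrho_0$ so small that $\log\lambda(z)=z+O(z^2)$ on the disc, that $\lambda(z)\ne1$ there for
$z\ne0$, and, in class (P), that $|\log\lambda(z)-z|\le\frac12|z|\cos\theta$. On the compact set
$\{z\in S_\theta:|z|\ge\varrho_0\}\cup\{\infty\}$, the matrix $R$ is continuous with spectral radius
below one. After enlarging $\gamma<1$, Cauchy's formula gives $R(z)^j=O(\gamma^j)$ uniformly on this
set. By \eqref{Pre}, $W_n(0)B_n\eins=\eins$ for $n>0$ and $\eins\T AW_k(0)=\eins\T$ for $k<N$.
Hence
\begin{align}\label{Scalar}
\Gamma_{nk}(z)=\left\{\begin{array}{ll}
\lambda(z)^j\big(\eins\eins\T+O(z)\big)+O(\gamma^j),\quad&|z|\le\varrho_0,\\[1mm]
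O\big(\gamma^j/(1+|z|)\big),&z\in S_\theta,\ |z|\ge\varrho_0.
\end{array}\right.
\end{align}
Furthermore, the only singularity of $(A-B-zK)^{-1}=(I-R(z))^{-1}(A-zK)^{-1}$ in
$S_\theta\cup\{|z|\le\varrho_0\}$ is a simple pole at zero with residue $-\eins\eins\T$. Therefore
\[
\chi(z):=(A-B-zK)^{-1}\xx
\]
is holomorphic on this set and of size $O(1/(1+|z|))$.
\par
In class (P), let $\Omega_j:=S_\theta\cup\{|z|\le\varrho_0/(j+1)\}$. Suppose that a matrix function
$F$ is holomorphic on $\Omega_j$ and satisfies there, with $\mu\in\{0,1\}$,
\begin{align}\label{Type}
|F(z)|\le C\big(|z|^\mu e^{-c(j+1)|z|}+\gamma^j/(1+|z|)\big).
\end{align}
Then $F(hJ)=\frac1{2\pi i}\int_{\partial\Omega_j}F(z)\otimes(z-hJ)^{-1}dz$. On the contour we have
$|z|/h\ge\varrho_0/T$, and \eqref{Res} bounds $|(z-hJ)^{-1}q|$ by $C|z|^{-1}|q|$ and by
$Ch^{-\beta}|z|^{\beta-1}|q|_-$. For $\beta'\in\{0,\beta\}$,
\[
\int_{\partial\Omega_j}|F(z)|\,|z|^{\beta'-1}|dz|\le C\big((j+1)^{-\mu-\beta'}+\gamma^j\log(j+2)\big)
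\le C(j+1)^{-\mu-\beta'}.
\]
Consequently $|F(hJ)V|\le C(j+1)^{-\mu}|V|_j$. By \eqref{Scalar}, the bound \eqref{Type} holds with
$\mu=0$ for $\Gamma_{nk}(z)$, and with $\mu=1$ for $\Gamma_{nk}(z)\xx$ and $\xx\T\Gamma_{nk}(z)$. It
holds with $\mu=j=0$ for $\chi(z)$ and for $e^z$; in the latter case we use it with $t$ in place of
$h$. Finally, it holds with $\mu=1$ for $\Gamma_{nk}(z)-\eins\eins\T e^{tz/h}$. Indeed, for
$z\in\Omega_j$ with $|z|\le\varrho_0$,
\[
|\lambda(z)^j-e^{tz/h}|\le C(|z|+j|z|^2)e^{-cj|z|}\le C|z|e^{-cj|z|/2},
\]
and for $|z|\ge\varrho_0$ one uses $t/h\ge(j+1)/3$. This proves (i)--(iii) in class (P).
\par
In class (D) we apply the matrix version of von Neumann's inequality, see
\cite{Nevanlinna1985} and \cite[Section~V.7]{HairerWanner1996}. It states that
$\|F(hJ)\|_2\le\sup_{\tau\in\R}\|F(i\tau)\|_2$ if $J+J\T$ is negative semidefinite and the rational
matrix function $F$ is bounded for ${\rm Re}\,z\le0$. For $|\tau|\le\varrho_0$ we have
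$|\lambda(i\tau)|\le\exp(-c\tau^{1/\nu})$, and hence $|\tau||\lambda(i\tau)|^j\le C(j+1)^{-\nu}$. So
(i) and (ii) follow from \eqref{Scalar}.
\par
In both classes we have also obtained $|\chi(hJ)q|\le C|q|_0$. For (iv), put $V_n:=\chi(hJ)q_n$ for
$0<n<N$ and $V_0=V_N:=0$. Then
\[
(\MA V)_n-\xx\otimes q_n=\left\{\begin{array}{ll}
B(V_n-V_{n-1}),&0<n<N,\\
-B_nV_{n-1}-\xx\otimes q_n,\quad&n=0,N,
\end{array}\right.
\]
and $V_n-V_{n-1}=\chi(hJ)(q_n-q_{n-1})$ for $1<n<N$. Apply $\MA^{-1}$ and estimate each term by (i).
The estimates for the transposed matrices follow in the same way, with $(A-B-zK)\mT\xx$ in place of
$\chi(z)$ and the order of the steps reversed.\qed
\par\medskip
Summing (i) over $k$ gives two bounds which we use repeatedly, also for $\MA\mT$:
\begin{align}\label{Sum}
\|h\MA^{-1}F\|\le C\max_n|F_n|_-,\qquad \|h\MA^{-1}F\|\le Ch^{1-\beta}\sum_n|F_n|_-.
\end{align}

\subsection{Stability of the Coupled Scheme}
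Multiplying \eqref{Scheme} by $\MA^{-1}$ and $\MA\mT$ gives a fixed-point equation $Z=\FF(Z)$ for
$Z=(Y,P)$. Let $\zz=({\bf y},{\bf p})$ collect the exact values $y(t_{ni}),p(t_{ni})$. We define the
linear map $\TT:Z\mapsto(V^Y,V^P)$ by
\begin{align}\label{DefT}
\MA V^Y=hF^Y,\qquad \MA\T V^P=hF^P+e_N\otimes w\otimes\psi'\,w\T Y_N,
\end{align}
where $F^Y=G'(\zz)Z$, $F^P=\Phi'(\zz)Z$ and $\psi'=\psi'(y(T))$. For all $n$ we have
$|F^Y_n|_-+|F^P_n|_-\le C\|Z\|$, and for $0<n<N$,
\begin{align}\label{FInt}
\begin{array}{l}
F_n^Y=K\big(g_y(t_{ni})Y_{ni}+g_p(t_{ni})P_{ni}\big)_{i=1}^s,\\[1mm]
F_n^P=K\big(\phi_y(t_{ni})Y_{ni}+\phi_p(t_{ni})P_{ni}\big)_{i=1}^s.
\end{array}
\end{align}
By (H2), \eqref{Sum} and Lemma~\ref{LGreen}(i), for small $h$ and small $\|E\|$,
\begin{align}\label{Lip}
\|\TT\|\le C,\qquad \|\FF'(\zz+E)-\TT\|\le C(\|E\|+h^s).
\end{align}
The analysis in \cite{LS2020,LS2022} treats the coupling terms as a perturbation of size $O(h)$.
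Since they are accumulated over $N+1$ steps, their effect is in general only $O(1)$. This is why we
assume \eqref{Reg} or convexity, and we do not use the error estimates of those papers.
\begin{lemma}\label{LStab}
There is $h_0>0$ such that $\|(I-\TT)^{-1}\|\le C$ for $h\le h_0$.
\end{lemma}
{\bf Proof:}
Let $\|Z\|=1$, $(V^Y,V^P)=\TT Z$, and $\vartheta:=\|Z-\TT Z\|+\omega$, where
$\omega=h^{1-\beta}\log(N+2)$ in class (P) and $\omega=h^\nu$ in class (D). Since $\omega\to0$ and
the dimension is finite, it suffices to show that $\vartheta\ge c$.
\par
{\em Class (P).} Define continuous functions $\xi,\pi$ by $\xi(0)=0$, $\pi(T)=\psi'\,w\T Y_N$ and
\[
\xi'=J\xi+\eins\T F_n^Y,\qquad -\pi'=J\T\pi+\eins\T F_n^P\qquad\mbox{on }(t_n,t_{n+1}).
\]
They are bounded by Lemma~\ref{LGreen}(iii). For $t\in[t_n,t_{n+1}]$, variation of constants gives
\[
V_n^Y-\eins\otimes\xi(t)=\sum_{k\le n-2}\int_{t_k}^{t_{k+1}}
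\big(\Gamma_{nk}-\eins\eins\T\otimes e^{(t-\tau)J}\big)F_k^Y\,d\tau+O(h^{1-\beta}),
\]
where the remainder contains the steps $k=n-1,n$. The corresponding formula for $V^P_n$ has the
additional term $(\Gamma_{Nn}\T-\eins\eins\T\otimes e^{(T-t)J\T})(w\otimes\pi(T))$, because
$\eins\T w=1$. Parts (i) and (iii) of Lemma~\ref{LGreen} yield
\begin{align}\label{Comp}
|V_n^Y-\eins\otimes\xi(t)|\le C\omega,\qquad
|V_n^P-\eins\otimes\pi(t)|\le C\Big(\omega+\frac{|\pi(T)|}{N-n+1}\Big).
\end{align}
We insert this into \eqref{FInt} and use $\|Z-\TT Z\|\le\vartheta$, $\eins\T K\eins=1$ and (H3). It
follows that $(\xi,\pi)$ solves \eqref{Lin} with $|r_3|\le C\vartheta$ and
\[
|r_1(t)|_-+|r_2(t)|_-\le C\Big(\vartheta+\frac1{n+1}+\frac1{N-n+1}\Big),\quad t\in(t_n,t_{n+1}).
\]
For $n=0,N$ this only expresses boundedness. The integral of $|t-\tau|^{-\beta}$ over a single step
is $O(h^{1-\beta})$. Hence the functions
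\[
\xi_1(t):=\int_0^te^{(t-\tau)J}r_1(\tau)\,d\tau,\qquad
\pi_1(t):=\int_t^Te^{(\tau-t)J\T}r_2(\tau)\,d\tau
\]
are $O(\vartheta)$ in the strong norms. The pair $(\xi-\xi_1,\pi-\pi_1)$ solves \eqref{Lin} with the
continuous data $g_y\xi_1+g_p\pi_1$, $\phi_y\xi_1+\phi_p\pi_1$ and $r_3+\psi'\xi_1(T)$. By
\eqref{Reg}, $\xi$ and $\pi$ are $O(\vartheta)$. In particular $|\pi(T)|\le C\vartheta$, so
\eqref{Comp} shows $\|\TT Z\|\le C\vartheta$. Therefore $1=\|Z\|\le C\vartheta$.
\par
{\em Class (D).} Let $\xi_n:=V^Y_{n1}$ and $\pi_n:=V^P_{n1}$ be the first stages. We apply
Lemma~\ref{LGreen}(ii) with $\xx$ a difference of two unit vectors. Since
$h\sum_{j=0}^N(j+1)^{-\nu}\le C\omega$,
\[
|V_n^Y-\eins\otimes\xi_n|\le C\omega,\qquad
|V_n^P-\eins\otimes\pi_n|\le C\big(\omega+(N-n+1)^{-\nu}\big).
\]
So the stages within a step nearly coincide, and only the sum of the weights will matter. With
coefficients evaluated at $t_n$, we obtain $w\T Y_N=\xi_N+O(\vartheta)$ and
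\[
F_n^Y=K\eins\otimes(g_y\xi_n+g_p\pi_n)+\Delta_n^Y,\qquad
F_n^P=K\eins\otimes(\phi_y\xi_n+\phi_p\pi_n)+\Delta_n^P,
\]
where $h\sum_n(|\Delta_n^Y|+|\Delta_n^P|)\le C\vartheta$. Now evaluate $(V^P)\T\MA V^Y$ by each of
the two equations in \eqref{DefT}. As $\eins\T K\eins=1$ and $g_y=\phi_p\T$, the mixed terms cancel,
and
\[
h\sum_{n=0}^N\big(\xi_n\T\phi_y\xi_n-\pi_n\T g_p\pi_n\big)+\xi_N\T\psi'\xi_N\le C\vartheta.
\]
Each of the three quadratic forms on the left, taken with its sign, is nonnegative, and
$|g_p\pi_n|^2\le-L\pi_n\T g_p\pi_n$. Thus $h\sum_n|g_p\pi_n|\le C\sqrt\vartheta$. By
Lemma~\ref{LGreen}(i),
\begin{align*}
|V_n^Y|&\le Ch\sum_{k\le n}|V_k^Y|+C(\vartheta+\sqrt\vartheta),\\
|V_n^P|&\le Ch\sum_{k\ge n}|V_k^P|+C(\vartheta+\|V^Y\|).
\end{align*}
For small $h$, two applications of the discrete Gronwall lemma give
$\|\TT Z\|\le C(\vartheta+\sqrt\vartheta)$. Therefore $1\le C(\vartheta+\sqrt\vartheta)$.\qed

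\subsection{Superconvergence and the Global Error}
It remains to study $\epsilon=(\epsilon^Y,\epsilon^P):=\FF(\zz)-\zz$. Full matrices $K_0,K_N$ bring
in the function
\[
\zeta(t):=(\Lambda p)^{(s-2)}(t)-\Lambda(t)p^{(s-2)}(t),
\]
which (H1) and (H3) control in the weak norm only. This leads to the compatibility condition
\begin{itemize}
\item[(C)] If $\ell_0\ne0$, then $|\zeta(0)|\le L$. If $\ell_N\ne0$, then
$|\zeta(T)|+|J\T\zeta(T)|_-\le L$.
\end{itemize}
\begin{lemma}\label{LCons}
We have $\|\epsilon^Y\|\le Ch^s$ and
$\epsilon_n^P=h^{s-1}d\otimes p^{(s-1)}(t_n)+\hat\epsilon_n+O(h^{s-\beta})$ in the strong norm,
where
\begin{align}\label{Layer}
\sum_{n=0}^N|\hat\epsilon_n|\le Ch^{s-1-\beta}\sum_{j=1}^{N+1}j^{-\nu-\beta},\qquad
\|\hat\epsilon\|\le Ch^{s-1-\beta}.
\end{align}
Under (C), $\sum_n|\hat\epsilon_n|\le Ch^{s-1}$. If $K_0,K_N$ are diagonal and all $\eta_n$ vanish,
then $\|\epsilon^P\|\le Ch^s$.
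\end{lemma}
{\bf Proof:}
Let $\tau^Y=-\MA\epsilon^Y$ and $\tau^P=-\MA\T\epsilon^P$ be the residuals of $\zz$ in
\eqref{Scheme}. We substitute $Jy+g=y'$ and expand at $t_n$. For $0<n<N$ this gives
$\tau_n^Y=h^s\xx\otimes y^{(s)}(t_n)+O(h^{s+1})$ in the strong norm, where $\xx$ is the coefficient
of $x^s$ in $\rho$ and $\eins\T\xx=0$. For $n=0,N$ the residual is $O(h^s)$ in the strong norm,
except for the term $hb\otimes\big(g(0,y_0,p(0))-g(0,y_0,v\T{\bf p}_0)\big)$, which is $O(h^{s+1})$
in the weak norm. Parts (iv) and (i) of Lemma~\ref{LGreen} show $\|\epsilon^Y\|\le Ch^s$.
\par
In the adjoint residual we substitute $-J\T p=p'+\Lambda p$ and obtain
\begin{align*}
\tau_n^P=&\,A_n\T{\bf p}_n-B_{n+1}\T{\bf p}_{n+1}+hK_n\T{\bf p}_n'
-\delta_{nN}\,w\otimes\psi(w\T{\bf y}_N)\\
&+h\Big(\sum_{j=1}^s\kappa_{ji}^{(n)}\big(\Lambda(t_{nj})-\Lambda(t_{ni})\big)p(t_{nj})\Big)_{i=1}^s,
\end{align*}
with ${\bf p}_n'=(p'(t_{ni}))_i$ and $\psi(w\T{\bf y}_N)=p(T)+O(h^s)$. The second line vanishes for
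diagonal $K_n$. Otherwise we expand $(\Lambda(t)-\Lambda(t_{ni}))p(t)$ at $t=t_{ni}$ and use
\eqref{OB3}. With $\gamma_n:=\gamma^n+\gamma^{N-n}$, the result is
\begin{align}\label{TauP}
\tau_n^P=h^{s-1}\eta_n\otimes p^{(s-1)}(t_n)+h^s\eta'\otimes p^{(s)}(t_n)+h^{s-1}\Theta_n+\Delta_n,
\end{align}
where
\[
\Theta_n=\delta_{n0}\,\ell_0\otimes\zeta(0)+\delta_{nN}\,\ell_N\otimes\zeta(T),\qquad
|\Delta_n|_-\le Ch^s(h+\gamma_n).
\]
For diagonal $K_0,K_N$, we have $\Theta=0$ and the bound for $\Delta_n$ holds in the strong norm. If
in addition all $\eta_n$ vanish, then $\eins\T\eta'=0$ by \eqref{Alg1}, and the last assertion
follows as for $\epsilon^Y$.
\par
In general, we remove the first term of \eqref{TauP} by a corrector. Let $d_n\in\R^s$ solve
$A_n\T d_n=B_{n+1}\T d_{n+1}-\eta_n$ for $n=N,\ldots,0$. By \eqref{Pre} and Lemma~\ref{LAlg},
\[
\eins\T A\T d_{N-1}=-\eins\T(\eta_{N-1}+\eta_N)=\cc\T\eta=\eins\T A\T d.
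\]
For $1\le n\le N-1$ we have $d_n-d=(A\mT B\T)^{N-1-n}(d_{N-1}-d)$, and
$(A\mT B\T)^j=\eins\eins\T A\T+O(\gamma^j)$. Since $d_0$ and $d_N$ are bounded, it follows that
$|d_n-d|\le C\gamma_n$ for all $n$. For $D_n:=h^{s-1}d_n\otimes p^{(s-1)}(t_n)$, equation
\eqref{TauP} now gives
\begin{align*}
\big(\MA\T(D-\epsilon^P)\big)_n=&\,h^s(\eta'-B\T d)\otimes p^{(s)}(t_n)
-h^sKd\otimes J\T p^{(s-1)}(t_n)\\
&+h^{s-1}\Theta_n+\tilde\Delta_n,\qquad |\tilde\Delta_n|_-\le Ch^s(h+\gamma_n).
\end{align*}
By \eqref{Alg1}, the entries of $\eta'-B\T d$ and those of $Kd$ sum to zero. The vectors
$J\T p^{(k)}=-p^{(k+1)}-(\Lambda p)^{(k)}$, $k=s-1,s$, are bounded in the weak norm. So
Lemma~\ref{LGreen}(iv) applies to the first two terms, and \eqref{Sum} applies to $\tilde\Delta$.
Hence
\[
\epsilon^P=D-h^{s-1}\MA\mT\Theta+O(h^{s-\beta}).
\]
This is the asserted expansion, with
\[
h^{1-s}\hat\epsilon_n=(d_n-d)\otimes p^{(s-1)}(t_n)
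-\delta_{n0}\Gamma_{00}\T\big(\ell_0\otimes\zeta(0)\big)-\Gamma_{Nn}\T\big(\ell_N\otimes\zeta(T)\big).
\]
The three terms are bounded by $C\gamma_n$, by $Ch^{-\beta}\delta_{n0}$ and, in view of
$\eins\T\ell_N=0$ and Lemma~\ref{LGreen}(ii), by $Ch^{-\beta}(N-n+1)^{-\nu-\beta}$. This proves
\eqref{Layer}.
\par
Under (C), the second term is $O(\delta_{n0})$. For the third one, assume $\ell_N\ne0$ and put
$x_n:=\Gamma_{Nn}(0)\T\ell_N\in\R^s$. By \eqref{Scalar}, $x_n=O(\gamma^{N-n})$. Moreover,
\[
\MA\T\big(x_n\otimes\zeta(T)\big)_n=e_N\otimes\ell_N\otimes\zeta(T)
-h\big(K_n\T x_n\otimes J\T\zeta(T)\big)_n.
\]
Thus \eqref{Sum} and (C) show
$\Gamma_{Nn}\T(\ell_N\otimes\zeta(T))=x_n\otimes\zeta(T)+O(h^{1-\beta})$. We move the contribution
of the last remainder from $\hat\epsilon_n$ to the term $O(h^{s-\beta})$. What is left satisfies
$|\hat\epsilon_n|\le Ch^{s-1}\gamma_n$.\qed
\par\medskip
We write $\check Z=(\check Y,\check P):=Z-\zz$ for the global error and come to the main result.
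\begin{theorem}\label{TMain}
Let the Peer triplet with $s\ge3$ stages be $\theta$-stable and satisfy the order conditions
\eqref{OB1}--\eqref{OB3}. There are $h_0,\varrho_1,C>0$, depending only on the triplet and on
$\theta,\beta,L,T$, such that for every problem of class (P) or (D) with these parameters and every
$h\le h_0$, the scheme \eqref{Scheme} has exactly one solution with $\|\check Z\|\le\varrho_1$. Its
errors are bounded as follows.
\begin{itemize}
\item[(a)] If (C) holds, then
\begin{align}\label{MainA}
\|\check Y\|\le Ch^{s-\beta},\qquad \|\check P\|\le Ch^{s-1}.
\end{align}
\item[(b)] In any case, $\|\check P\|\le Ch^{s-1-\beta}$ and
\begin{align}\label{MainB}
\|\check Y\|\le C\left\{\begin{array}{ll}
h^{s-2\beta}&\mbox{in class (P) with }\beta>0,\\
h^s|\log h|\quad&\mbox{in class (P) with }\beta=0,\\
h^{s-1+\nu}&\mbox{in class (D).}
\end{array}\right.
\end{align}
\item[(c)] If $K_0,K_N$ are diagonal and all $\eta_n$ vanish, then
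$\|\check Y\|+\|\check P\|\le Ch^s$.
\end{itemize}
\end{theorem}
{\bf Proof:}
The errors of solutions of \eqref{Scheme} are the fixed points of
\[
E\mapsto(I-\TT)^{-1}\big(\FF(\zz+E)-\zz-\TT E\big).
\]
By \eqref{Lip} and Lemma~\ref{LStab}, this map has Lipschitz constant $\frac12$ on a ball
$\|E\|\le\varrho_1$ if $\varrho_1$ and $h$ are small. It sends zero to $(I-\TT)^{-1}\epsilon$, which
tends to zero by Lemma~\ref{LCons}. So there is exactly one fixed point $\check Z$ in the ball, and
$\|\check Z\|\le C\|\epsilon\|$. Together with Lemma~\ref{LCons}, this proves (c) and both bounds for
$\check P$.
\par
By \eqref{Lip}, $\check Z=\epsilon+\TT\check Z+O(\|\epsilon\|^2+h^s)$. Hence
$(I-\TT)(\check Z-\epsilon)=\TT\epsilon+O(\|\epsilon\|^2+h^s)$, and $\|\epsilon^Y\|\le Ch^s$ implies
\begin{align}\label{Refine}
\|\check Y\|\le C\big(\|\TT\epsilon\|+\|\epsilon\|^2+h^s\big).
\end{align}
We apply $\TT$ to each part of the expansion in Lemma~\ref{LCons}. Since $\TT$ is bounded,
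$\epsilon^Y$ and the remainder of $\epsilon^P$ contribute $O(h^{s-\beta})$. The other two parts have
no state component and do not enter the terminal term of \eqref{DefT}. For the leading part,
\eqref{FInt} and (H3) give
\[
hF_n^Y=h^sKd\otimes g_p(t_n)p^{(s-1)}(t_n)+O\big(h^s(h+\delta_{n0}+\delta_{nN})\big)
\]
in the weak norm, and the same for $hF_n^P$ with $\phi_p$ in place of $g_p$. Because $\eins\T Kd=0$,
Lemma~\ref{LGreen}(iv) and \eqref{Sum} bound its contribution by $Ch^{s-\beta}$. For $\hat\epsilon$
we use the second estimate in \eqref{Sum}. Altogether,
\[
\|\TT\epsilon\|\le Ch^{s-\beta}+Ch^{1-\beta}\sum_n|\hat\epsilon_n|.
\]
Under (C) this is $O(h^{s-\beta})$ and $\|\epsilon\|^2=O(h^{2s-2})$, so \eqref{Refine} gives
\eqref{MainA}. In general, $\|\epsilon\|^2=O(h^{2s-2-2\beta})$, and \eqref{Layer} leads to
$\|\check Y\|\le Ch^{s-2\beta}\sum_{j=1}^{N+1}j^{-\nu-\beta}$. Evaluating the sum gives
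\eqref{MainB}.\qed
\begin{remark}
A fixed smooth problem whose linearization \eqref{Lin} is uniquely solvable belongs to (P) with
$J=0$ and $\beta=0$, and it satisfies (C) if $L$ is large enough. In this case \eqref{MainA} is the
estimate of \cite[Theorem~3.1]{LS2022}. Compared with that statement, we add the regularity of
\eqref{Lin}, $\theta$-stability, (H3), one derivative of $p$ and, for $s\ge5$, the further
conditions in \eqref{OB3}. We assume neither the existence of a discrete solution nor the adjoint
superconvergence condition $\eins\T\eta=0$. If $u(t,y,p)$ is $L$-Lipschitz in $(y,p)$ in the strong
norms, the controls $U_{ni}$ inherit the order of the adjoint.
\end{remark}
\begin{remark}\label{RVariant}
If the column sums $k_{ni}=(K_n\T\eins)_i$ are nonzero, the control in $\Phi_n$ may also be evaluated
at $(K_n\T P_n)_i/k_{ni}$ instead of $P_{ni}$, as the notation of \cite{LS2022} suggests. This
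changes only $\Phi_0$ and $\Phi_N$, whose derivatives stay bounded and Lipschitz. For the exact
solution, the new argument differs from $p(t_{ni})$ by
$h^{s-2}\ell_{ni}p^{(s-2)}(t_{ni})/k_{ni}+O(h^{s-1})$. Hence \eqref{TauP} holds with
$\zeta=(\Lambda p)^{(s-2)}-\phi_pp^{(s-2)}$. The proofs use nothing else about these two terms, so
Theorem~\ref{TMain} remains true with this $\zeta$ in (C).
\end{remark}

\section{Unbounded Control Operators Cause Order Reduction}
\subsection{Sharpness of the Exponents}
The lower bounds come from linear-quadratic problems with a scalar unconstrained control. Given $J$,
a vector $q\in\R^m$ and a smooth function $p(t)$, put $r:=p-p'-J\T p$ and $u^\star:=-q\T p$, and
consider
\begin{align}\label{Model}
\begin{array}{l}
\displaystyle\mbox{minimize }\ p(T)\T y(T)+\int_0^T\Big(\frac12u^2+r\T y\Big)dt\\[3mm]
\mbox{subject to }\ y'=Jy-y+q\,(u-u^\star),\quad y(0)=0.
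\end{array}
\end{align}
The solution is $y=0$, $u=u^\star$, with adjoint $p$. The integral is brought into the form
\eqref{OC1} by one additional component. In this component $J$ is extended by zero, and it enters all
norms through the maximum with its modulus. Its adjoint is identically one, for \eqref{BVP} and, by
\eqref{Pre}, for \eqref{Scheme}. We suppress it from now on.
\par
In all examples below, $|q|_-\le1$, the functional $\hat p\mapsto q\T\hat p$ has norm at most two in
the strong adjoint norm, and the derivatives of $p$ are bounded in that norm. The same is true for
$r$ and its derivatives, both in the weak adjoint norm and as functionals on the states. Hence
(H1)--(H3) hold with a fixed $L$. Since $\phi_y=0$ and $\psi'=0$, the system \eqref{Lin} is
triangular. So \eqref{Reg} follows from \eqref{Res}, the resulting bound for $e^{tJ}$ in
Lemma~\ref{LGreen}(iii), and the Gronwall lemma with kernel $t^{-\beta}$
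\cite[Lemma~7.1.1]{Henry1981}. To show that an example is in class (P), it therefore suffices to
check \eqref{Res}. The errors satisfy
\begin{align}
(\MA\T\check P)_n+hK_n\T\check P_n&=-\tau_n^P,&&0\le n\le N,\label{ErrP}\\
(\MA\check Y)_n+hK_n\check Y_n&=-h(K_n\otimes qq\T)\check P_n,&&1\le n\le N.\label{ErrY}
\end{align}
\begin{theorem}\label{TSharp}
Let the triplet be as in Theorem~\ref{TMain} with $\theta<\frac\pi2$, and let $0\le\beta<1$. There
are $L,c>0$ such that the following holds for each small $h$.
\begin{itemize}
\item[(a)] If one of $\eta,\eta_{N-1},\eta_N$ is nonzero, then class (P) contains a problem
satisfying (C) with $\|\check Y\|\ge ch^{s-\beta}$ and $\|\check P\|\ge ch^{s-1}$.
\item[(b)] If $\ell_N\ne0$, then class (P) contains a problem with
$\|\check Y\|\ge ch^{s-2\beta}$ and $\|\check P\|\ge ch^{s-1-\beta}$.
\end{itemize}
\end{theorem}
{\bf Proof:}
Take $m=2$, $J={\rm diag}(0,-1/h)$, $q=(1,h^{-\beta})\T$ and the norms
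\begin{align*}
|y|&=\max\{|y_1|,|y_2|\},&|y|_-&=\max\{|y_1|,h^\beta|y_2|\},\\
|p|&=\max\{|p_1|,h^{-\beta}|p_2|\},&|p|_-&=\max\{|p_1|,|p_2|\}.
\end{align*}
Outside the interior of $S_\theta$ we have
$|\lambda+1/h|\ge c(|\lambda|+1/h)\ge c|\lambda|^{1-\beta}h^{-\beta}$. This gives \eqref{Res}
uniformly in $h$. Since $hJ$ is a fixed matrix, the left-hand sides of \eqref{ErrP} and \eqref{ErrY}
have bounded coefficients. They do not mix the two components.
\par
(a) Let $p=(e^{t-T},0)\T$. Then $r=0$ and $\zeta=0$, so (C) holds, and the second component of
$\check P$ vanishes. Choose $n\ge1$ with $\eta_n\ne0$. The first component of $\tau_n^P$ is
$h^{s-1}e^{t_n-T}\eta_n+O(h^s)$. By \eqref{ErrP},
\begin{align}\label{LowP}
|\check P_k|\ge ch^{s-1}\quad\mbox{for some }k\in\{n,n+1\},\ k\le N.
\end{align}
As $K_k$ is nonsingular, the second component of the right-hand side of \eqref{ErrY} in step $k$ has
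size at least $ch^{s-\beta}$. Hence $\|\check Y\|\ge ch^{s-\beta}$.
\par
(b) Let $p=(0,he^{t-T})\T$. Then $r=\zeta=(0,e^{t-T})\T$, and the first component of $\check P$
vanishes. By \eqref{TauP}, the second component of $\tau_N^P$ is $h^{s-1}\ell_N+O(h^s)$. Equation
\eqref{ErrP} for $n=N$ shows that the second component of $\check P_N$ has size at least $ch^{s-1}$,
that is, $|\check P_N|\ge ch^{s-1-\beta}$. Now the second component of the right-hand side of
\eqref{ErrY} for $n=N$ has size at least $ch^{s-2\beta}$.\qed

\subsection{A Heat Equation with Neumann Control}
The loss in \eqref{MainA} already occurs for the problem $y_t=y_{xx}-y$ on $(0,1)$ with
$-y_x(t,0)=u(t)+e^{t-T}$, $y_x(t,1)=0$, $y(0,x)=0$ and the objective function
$\int_0^1y(T,x)\,dx+\frac12\int_0^Tu^2dt$. Cell-centered differences with $m$ cells lead to
\eqref{Model} with
\begin{align}\label{Heat}
(Jx)_j=m^2(x_{j-1}-2x_j+x_{j+1}),\quad q=(m,0,\ldots,0)\T,\quad p=\frac{e^{t-T}}m\eins_m,
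\end{align}
where $x_0:=x_1$ and $x_{m+1}:=x_m$. Here $r=0$ and $\zeta=0$. For states we use
$|x|=\max_j|x_j|$ and $|x|_-=\frac1m\sum_j|x_j|$, and for adjoints $m$ times these norms.
\begin{theorem}\label{THeat}
Let the triplet be as in Theorem~\ref{TSharp}(a). For the problem \eqref{Model}, \eqref{Heat}, all
small $h$ and all $m\ge h^{-1/2}$, the stage errors in the maximum norm satisfy
\[
ch^{s-1/2}\le\|\check Y\|\le Ch^{s-1/2},
\]
with constants independent of $m$. The upper bound holds for every $m$.
\end{theorem}
{\bf Proof:}
We verify \eqref{Res} with $\beta=\frac12$. Let $\mu$ be the principal square root of
$\lambda/(\lambda+4m^2)$. Then $|\arg\mu|\le\frac12|\arg\lambda|\le\frac12(\pi-\theta)$ and
$|\mu|\le C\min\{1,|\lambda|^{1/2}/m\}$. For $\varsigma:=(1-\mu)/(1+\mu)$ we have
$1-|\varsigma|^2=4\,{\rm Re}\,\mu/|1+\mu|^2$, and hence $|\varsigma|\le e^{-c|\mu|}$. On the infinite
lattice, $\lambda-J$ has the Green's function $\lambda^{-1}\mu\,\varsigma^{|k|}$, $k\in{\mathbb Z}$.
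The vector $(\lambda-J)^{-1}x$ is its convolution with the $2m$-periodic extension of $x$ obtained
by reflection. Summation over all $k$ bounds the absolute row sums of $(\lambda-J)^{-1}$ by
$C/|\lambda|$. Summation over two residue classes modulo $2m$ bounds each entry by
\[
\frac{4|\mu|}{|\lambda|(1-e^{-2cm|\mu|})}\le\frac C{|\lambda|}\Big(|\mu|+\frac1m\Big)
\le\frac{C(1+|\lambda|)^{1/2}}{m|\lambda|}.
\]
Since $J=J\T$, this proves \eqref{Res}, and the upper bound follows from \eqref{MainA}.
\par
For the lower bound, $J\eins_m=0$ implies $\check P_n=\alpha_n\otimes\eins_m/m$. The vectors
$\alpha_n\in\R^s$ solve the same recursion as the first component of $\check P$ in the proof of
Theorem~\ref{TSharp}(a). By \eqref{LowP}, $|\alpha_k|\ge ch^{s-1}$ for some $k\ge1$. In this step,
the right-hand side of \eqref{ErrY} equals $-hK_k\alpha_k\otimes q$. Let $h<\frac14$ and
$l:=\lceil m\sqrt h\,\rceil\le2m\sqrt h<m$, and define the test vector
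\[
x_j:=\Big(\max\big\{0,\,1-(j-{\textstyle\frac12})^2/l^2\big\}\Big)^2,\quad j=1,\ldots,m.
\]
Then $x_1\ge\frac12$, $|x_j|\le1$ and $|(Jx)_j|\le Cm^2/l^2\le C/h$. Both $x$ and $Jx$ have at most
$l+1\le3m\sqrt h$ nonzero entries. We multiply each stage equation of \eqref{ErrY} for $n=k$ by
$x\T/m$ and use the symmetry of $J$. This gives
\[
\frac h2|K_k\alpha_k|\le C\big(|x|_-+h|Jx|_-\big)\|\check Y\|\le C\sqrt h\,\|\check Y\|,
\]
and the lower bound follows.\qed
\begin{remark}
For the triplet \texttt{AP4o43bdf} based on BDF4, the coefficients in
\cite[Appendix~A.1]{LS2022} give $\eta_N=\frac16(A_N\T\cc^3+3K_N\T\cc^2-w)$ with last entry
$43/27648$, and $\ell_N$ has the first entry $-25/3072$. So both parts of Theorem~\ref{TSharp} apply.
For the heat problem the mesh-uniform order of this triplet is exactly $3.5$, although $\eta=0$ for
its standard method. By Theorem~\ref{TMain}(c), the loss would disappear with boundary methods that
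have diagonal weights and adjoint local order $s$.
\end{remark}

\section{Summary}
We have shown that the orders $(s,s-1)$ of superconvergent, $\theta$-stable Peer triplets hold
uniformly in the stiffness and the dimension for smooth solutions of well-posed parabolic problems
and of convex dissipative problems. This requires a bounded nonlinearity and the compatibility
condition (C). The existence of the discrete solution is part of the result, and negative weights are
allowed. For parabolic problems with a nonlinearity that is unbounded of order $\beta>0$, the orders
become $(s-\beta,s-1)$ with (C) and $(s-2\beta,s-1-\beta)$ without it. Both pairs are sharp when the
corresponding error coefficients are nonzero. Hence high stage order limits the order reduction in
boundary control but does not remove it. We have not shown that the logarithm or the exponent
$s-1+\nu$ in \eqref{MainB} is sharp, and variable stepsizes and controls with changing active sets
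are outside our analysis.

\end{document}
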